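# How Often Is a High OT Score Wrong? Sharp Worst-Case Bounds for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The OT score of Zhang, Liu and Cloninger rates a pseudo-label by its margin in a semi-discrete optimal transport (OT) problem between target features and class prototypes. Its known guarantee concerns two classes. We ask how often a label with a high score is wrong when there are $K$ isotropic Gaussian classes of comparable size, with exactly known means and proportions. For each cost $\|x-y\|^p$, $1\le p\le2$, the worst-case probability of a wrong label with score at least $t$ is
$$\Theta\Big(\frac{\log K}{t+\log\log K}\Big)\times\text{Bayes error},\qquad 0\le t\le K^{c}.$$
For the quadratic cost, the same law holds at every fixed entropic regularization below the noise variance. The lower bound holds at every regularization except the noise variance itself, where the decay in $t$ is exponential. In particular, there are equal-weight mixtures with arbitrarily small Bayes error on which OT mislabels almost every sample, with arbitrarily high score.

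## 1 Introduction

In source-free domain adaptation, a model must label target data without access to the source data. One approach keeps a prototype for each class and transports the target features to the prototypes, subject to prescribed class proportions. Zhang, Liu and Cloninger (2025) use the margin of this assignment as a confidence measure, the *OT score*. They apply it to filter and reweight pseudo-labels and to compare models. Their guarantee has the following form.

**Theorem (Informal; Zhang et al., 2025).** *Consider two equally likely sub-Gaussian classes for which the correct matching of means to prototypes is the cheaper one. Among samples with score above $t$, the error has a Gaussian tail in the distance from the class means to the decision boundary shifted by $t$.*

The applications have many classes, and then the proportion constraint acts globally. Confusion among a few classes changes their dual weights, and the change can propagate to classes that are easy to recognize. This can happen without any domain shift, which suggests the following question.

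**Question: If the class means and proportions are known exactly, how often can a label with a high OT score be wrong, compared with the Bayes error?**

We answer it up to constants for Gaussian classes.

**Contributions:**

- We prove an upper bound of order $\log K/(t+\log\log K)$ times the Bayes error, uniformly in the dimension, the noise level and the positions of the means. At $t=0$ this is a Cover–Hart type inequality for OT labels.
- We construct mixtures that attain this order. The frequency of confident errors can therefore decay as slowly as $1/t$.
- We show that, for the quadratic cost, exactly one value of the entropic regularization avoids this behavior.

Earlier work is discussed in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function and $\xi$ for a standard Gaussian vector. For $\varepsilon>0$ put $\operatorname{sm}_j a_j=\varepsilon\log\sum_je^{a_j/\varepsilon}$. For $\varepsilon=0$ put $\operatorname{sm}_ja_j=\max_ja_j$.

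## 2 Optimal Transport and Gaussian Classes

### 2.1 Gaussian Classes

Let $\mathcal G_K$ be the family of models
$$Y\sim\pi,\qquad X=m_Y+\sigma\xi\in\mathbb R^d,$$
with at least two and at most $K$ classes, distinct means $m_j$, any $d\ge2$ and $\sigma>0$, and $\max_j\pi_j\le2\min_j\pi_j$. The Bayes error is denoted by $R^*$. The prototypes are the true means, and the prescribed proportions are the true ones.

### 2.2 Semi-Discrete Optimal Transport and the OT Score

Fix $p\in[1,2]$ and a regularization parameter $\varepsilon\ge0$. Define
$$c_j(x)=\frac{d^{1-p/2}}{p\,\sigma^p}\|x-m_j\|^p,\qquad \tilde d_j(x)=c_j(x)-w_j,\qquad \chi_j(x)=\frac{e^{-\tilde d_j(x)/\varepsilon}}{\sum_ke^{-\tilde d_k(x)/\varepsilon}}.$$
For $\varepsilon=0$, $\chi_j$ is the indicator of the Laguerre cell on which $\tilde d_j$ is smallest. Ties have probability zero. The prefactor in $c_j$ only fixes the units of the score and of $\varepsilon$. For $p=2$ these are log-likelihood units, and $\varepsilon=1$ corresponds to the noise variance.

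The *dual weights* $w$ solve
$$\mathbb E\chi_j(X)=\pi_j\quad\text{for all }j.\tag{1}$$
They exist by semi-discrete duality (Peyré and Cuturi, 2019) and are unique up to a common constant (Appendix B). The OT label and its score are
$$T=\arg\min_j\tilde d_j(X),\qquad g=\min_{j\ne T}\tilde d_j(X)-\tilde d_T(X).$$

**Remark 1.** Zhang et al. give a pseudo-label $\hat y$ the score $\min_{j\ne\hat y}\tilde d_j-\tilde d_{\hat y}$, with $p=1$ in their algorithm. This equals $g$ if $\hat y=T$ and is at most $-g$ otherwise. So among pseudo-labelings with the correct proportions, $T$ makes the most errors with score at least $t>0$.

The quantity we study is
$$\mathcal R_{K,p,\varepsilon}(t)=\sup_{\mathcal G_K}\frac{\mathbb P(T\ne Y,\ g\ge t)}{R^*}.$$

## 3 Theoretical Analysis

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 3.1 What a High Score Guarantees

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $p\in[1,2]$ and $\varepsilon=0$, or that $p=2$ and $0\le\varepsilon\le1$. Then for all $K\ge16$ and $t\ge0$,*
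$$\mathcal R_{K,p,\varepsilon}(t)\le\frac{C\log K}{t+\log\log K}.$$

The proof uses conservation of mass. On average, errors move as far up in dual weight as they move down. The downward movement is paid for by Bayes errors, and so are the small upward moves.

Exponential decay is available in two situations.

**Proposition 3.** *For all $K\ge2$ and $t\ge0$,*
$$\mathcal R_{K,2,1}(t)\le\min\{1,\,3Ke^{-t/2}\},\qquad \mathcal R_{K,2,0}(t)\le2K^2e^{-t/(4K)}.$$

The second bound is consistent with the two-class theorem above, but it becomes useful only for $t$ of order $K\log K$. The next result shows that such a delay is unavoidable, at least up to a power of $K$.

### 3.2 Confident Errors

**Theorem 4.** *For every $\varepsilon\in[0,\infty)\setminus\{1\}$ there are $c>0$ and $K_0$ such that, for all $p\in[1,2]$, $K\ge K_0$ and $0\le t\le K^c$,*
$$\mathcal R_{K,p,\varepsilon}(t)\ge\frac{c\log K}{t+\log\log K}.$$
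*The examples have $\max\pi_j/\min\pi_j\to1$ as $K\to\infty$. For $t\le c\log K$ their weights can be taken exactly equal.*

**Corollary 5.** *Let $p\in[1,2]$, $\varepsilon\ne1$, $\delta>0$ and $t\ge0$. There is an equal-weight isotropic Gaussian mixture with*
$$R^*\le\delta\qquad\text{and}\qquad\mathbb P(T\ne Y,\ g\ge t)\ge1-\delta.$$

The examples consist of layers of classes arranged in a cycle, and OT sends each layer to the next. In an *overlapping* layer, a step along the cycle lowers the cost by order $\log K$. In a *separated* layer, where the Bayes rule is nearly perfect, a step with score $t$ raises the cost by order $t+\log\log K$. Balancing the two gives the ratio in Theorem 4. At $\varepsilon=1$, Gibbs' inequality forbids the gain. Lemma 8 shows that no other value of $\varepsilon$ does.

## 4 Applications

### 4.1 Filtering

Under the hypotheses of Theorem 2, the error among retained samples satisfies
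$$\mathbb P(T\ne Y\mid g\ge t)\le\frac{CR^*\log K}{(t+\log\log K)\,\mathbb P(g\ge t)}.$$
By Corollary 5, no fixed threshold is safe for all $K$. In those examples the filter keeps almost all samples, and almost all of them are mislabeled. By Remark 1, the true labels of these samples receive scores at most $-t$.

The source of the proportions matters. If they are computed from nearest-mean pseudo-labels and $\varepsilon=0$, then $w=0$ and the effect disappears. Replacing those proportions by the true ones can therefore destroy the classifier.

### 4.2 Model Comparison

Two equally likely, well-separated Gaussian classes give accuracy at least $1-\delta$ and a finite mean score. Corollary 5 gives a model with accuracy at most $\delta$ and an arbitrarily larger mean score. Hence the mean OT score does not order models by accuracy in general, even without domain shift.

### 4.3 Sensitivity to Entropic Regularization

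Let $p=2$ and $t=(\log K)^2$. The worst-case ratio is of order $1/\log K$ for each fixed $\varepsilon<1$, and at least of that order for each fixed $\varepsilon>1$. At $\varepsilon=1$ it is smaller than every power of $1/K$.

This exception is fragile under domain shift. Replacing the prototypes by $am_j+u$, with $a>0$, is equivalent to replacing $\varepsilon$ by $\varepsilon/a$ and multiplying the score by $a$. A translation changes nothing, but any fixed dilation $a\ne1$ moves $\varepsilon=1$ into the range of Theorem 4.

## 5 Conclusion and Future Work

We have determined, up to constants, how often a high OT score can accompany a wrong label for Gaussian classes. The results are worst-case statements at the population level. The examples need very large $K$ and $d$, and they do not contradict the benchmark results of Zhang et al. We have not determined the worst case in fixed dimension, the order for $\varepsilon>1$, or the transition between $t=K^c$ and $t\approx K\log K$.

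## A Related Works

**Labels from transport.** Proportion-constrained labeling is used by Asano et al. (2020) and Tai et al. (2021). Shin et al. (2024) show that OT reproduces a classifier when given the proportions of that classifier's own predictions. They also state a Bayes-recovery result for the true proportions. At the population level, such recovery requires the Bayes predictions to have the true proportions, and Corollary 5 shows what can happen otherwise.

Bansil and Kitagawa (2022, Theorem 1.3) bound the total change in the Laguerre cells by $4K$ times the $\ell^1$ change in the proportions. Applied to the nearest-mean rule, this type of estimate gives error $O(KR^*)$ and says nothing about the score. Theorem 2 replaces $K$ by the optimal order $\log K/\log\log K$ for Gaussian classes. We use a version of their argument to obtain exactly equal weights. Comparing a rule with a multiple of the Bayes error goes back to Cover and Hart (1967).

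**Entropic transport.** It is known that the matched entropic plan is the true joint law; see Rigollet and Weed (2018) and Mena (2026, Section 2). The first bound in Proposition 3 is a direct consequence. The Gumbel representation used below is standard; see Taşkesen et al. (2023). Lemma 9 uses the classical principle that a cyclically monotone field must be a gradient (Rockafellar, 1966).

## B Proofs of the Upper Bounds

Throughout the appendices $\sigma=1$. We use Gaussian concentration: a $\lambda$-Lipschitz function of $\xi$ exceeds its mean by $u\lambda$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013). We also use the elementary bounds
$$\tfrac14e^{-x^2}\le\Phi(-x)\le e^{-x^2/2},\qquad \Phi(-x-u)\le e^{-xu}\Phi(-x)\qquad(x,u\ge0).$$

**Uniqueness in (1).** Suppose that $w,w'$ are solutions and that $w'-w$ is not constant. Let $S$ be the set where $w'-w$ is largest. Passing from $w$ to $w'$ strictly increases the mass assigned to $S$, which is a contradiction. For $\varepsilon>0$ the increase is pointwise. For $\varepsilon=0$, the continuous function $\min_S\tilde d-\min_{S^c}\tilde d$ takes both signs, so it takes arbitrarily small positive values on open sets.

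**The soft label.** Let $\Lambda_j$ be independent centered Gumbel variables of unit scale, independent of $(X,Y)$. Put
$$J=\arg\max_j\,(-\tilde d_j(X)+\varepsilon\Lambda_j).$$
Then $\mathbb P(J=j\mid X,Y)=\chi_j(X)$, and $\mathbb E\max_j(a_j+\varepsilon\Lambda_j)=\operatorname{sm}_ja_j$ for fixed $a$. By (1), $J$ has law $\pi$. Since $\chi_k\le1/2$ whenever $T\ne k$,
$$\mathbb P(T\ne k\mid X,Y)\le2\,\mathbb P(J\ne k\mid X,Y)\quad\text{for every }k.\tag{2}$$

Write $\ell_j=\|X-m_j\|^2/2$, $B=\arg\min_j\ell_j$ and $R_0=\mathbb P(B\ne Y)$. The rule $B$ is Bayes for equal weights, so $R_0\le2R^*$.

**Lemma 6.** *For $s>0$,*
$$\mathbb P(\ell_Y-\ell_B\ge s)\le R_0\min\{1,Ke^{-s/2}\},\qquad \mathbb E\Big[\mathbf 1_{B=Y}\sum_{j\ne Y}e^{\ell_Y-\ell_j}\Big]\le2R_0.$$
*In particular, $\mathbb E(\ell_Y-\ell_B)\le R_0(2\log K+2)$.*

*Proof.* Let $\delta=\|m_i-m_j\|$. Given $Y=i$, the probability of $\ell_i-\ell_j\ge s$ is
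$$\Phi(-\delta/2-s/\delta)\le e^{-s/2}\Phi(-\delta/2)\le e^{-s/2}\,\mathbb P(B\ne i\mid Y=i).$$
A union bound gives the first inequality. Let $f_j$ be $\pi_j$ times the density of class $j$. Then $f_Be^{\ell_B-\ell_j}\le2f_j$ and $\int\sum_{j\ne B}f_j=R_0$, which gives the second. ∎

Define
$$U=\mathbb E\operatorname{sm}_j(c_Y-c_j),\qquad \varrho^2=d+\log K+\log(1/R^*),\qquad \lambda=(\sqrt d/\varrho)^{2-p}\le1.$$

**Lemma 7.** *Under the hypotheses of Theorem 2, $U\le C\lambda R^*\log K$.*

*Proof.* Suppose $p=2$. The soft maximum increases with $\varepsilon$, so $U\le\mathbb E\log\sum_je^{\ell_Y-\ell_j}$. The integrand is at most $\ell_Y-\ell_B+\log K$ if $B\ne Y$, and at most $\sum_{j\ne Y}e^{\ell_Y-\ell_j}$ if $B=Y$. Lemma 6 gives the claim.

Suppose $p<2$ and $\varepsilon=0$, so that $U=\mathbb E(c_Y-c_B)$. We have $x^p-y^p\le x^{p-2}(x^2-y^2)$ for $x\ge y>0$. Hence $c_Y-c_B\le200\lambda(\ell_Y-\ell_B)$ when $\|\xi\|\ge\varrho/100$, and Lemma 6 controls this part. On the event
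$$\mathcal A=\{B\ne Y,\ \|\xi\|<\varrho/100\}$$
we have $c_Y-c_B\le\lambda\varrho^2$. It remains to show that $\varrho^2\mathbb P(\mathcal A)\le CR^*\log K$. This is immediate if $\varrho^2\le30\log K$. Otherwise one of two cases holds.

- *$\log(1/R^*)\ge\varrho^2/3$.* The least distance $\delta$ between means satisfies $\Phi(-\delta/2)\le R_0/\min_j\pi_j\le4KR^*$. Thus $\delta^2/4\ge\varrho^2/3-\log(16K)\ge\varrho^2/4$. As $B\ne Y$ requires $\|\xi\|\ge\delta/2$, the event $\mathcal A$ is empty.
- *$d\ge\varrho^2/3$.* The Chernoff bound $\mathbb P(\|\xi\|^2\le ud)\le(eu)^{d/2}$, with $u=3\cdot10^{-4}$, gives $\mathbb P(\mathcal A)\le e^{-7d/2}\le R^*e^{-\varrho^2/6}$. ∎

**Proof of Theorem 2.** Put
$$\Theta=\max_j[c_Y-c_j+\varepsilon(\Lambda_j-\Lambda_Y)],\qquad \Theta'=\max_j[\tilde d_Y-\tilde d_j+\varepsilon(\Lambda_j-\Lambda_Y)].$$
Both are nonnegative, and $\mathbb E\Theta=U$. The second maximum is attained at $J$, so
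$$0\le\Theta'\le\Theta+w_J-w_Y.$$
Since $\mathbb Ew_J=\mathbb Ew_Y$, it follows that
$$\mathbb E\Theta'\le U,\qquad \mathbb E(w_J-w_Y)_+=\mathbb E(w_Y-w_J)_+\le U.\tag{3}$$
Moreover $\mathbb E[\Theta'\mid X,Y]\ge\tilde d_Y-\tilde d_T\ge g\mathbf 1_{T\ne Y}$. Markov's inequality and Lemma 7 give
$$\mathbb P(T\ne Y,\ g\ge t)\le CR^*\log K/t.\tag{4}$$

Now let $s=\frac16\log\log K\le\varrho^2$. Suppose that $B=Y$, $\|\xi\|\le2\varrho$, $j\ne Y$ and $w_j-w_Y\le\lambda s$. We claim that
$$\chi_j\le e^{3s+\ell_Y-\ell_j}.\tag{5}$$
For $p=2$ and $0<\varepsilon\le1$, this follows from $\chi_j\le\min\{1,e^{(s+\ell_Y-\ell_j)/\varepsilon}\}$. For $\varepsilon=0$, $\chi_j=1$ forces $0\le c_j-c_Y\le\lambda s$. Then $\|X-m_j\|^p\le(2\varrho)^p+p\varrho^p\le(3\varrho)^p$. The mean value theorem gives
$$\ell_j-\ell_Y\le(3\varrho/\sqrt d)^{2-p}\lambda s\le3s,$$
which proves (5).

Gaussian concentration gives $\mathbb P(\|\xi\|>2\varrho)\le R^*$. Using (3) for the event $w_J-w_Y>\lambda s$, and (5) with Lemma 6 for the remaining errors, we obtain
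$$\mathbb P(J\ne Y)\le R_0+R^*+\frac{U}{\lambda s}+2e^{3s}R_0\le\frac{CR^*\log K}{\log\log K}.$$
By (2), the same bound holds for $T$, up to a factor of two. Combining it with (4) proves the theorem. ∎

**Proof of Proposition 3.** For $\varepsilon=1$, the weights $w_j=\log\pi_j$ make $\chi$ the posterior and so solve (1). Thus $T$ is the Bayes rule. An error with score at least $t>\log2$ has $\ell_Y-\ell_B\ge t-\log2$, and Lemma 6 applies. For smaller $t$ the minimum in the bound equals one.

Let $\varepsilon=0$ and $t>0$. An error with score at least $t$ has $\ell_Y-\ell_T\ge t/2$ or $w_T-w_Y>t/2$. In the second case, the move from $Y$ to $T$ crosses a gap of length at least $t/(2K)$ between consecutive dual weights. Since $T$ and $Y$ have the same law, each gap is crossed upward and downward with equal probability. A downward crossing forces $\ell_Y-\ell_T\ge w_Y-w_T\ge t/(2K)$. Apply Lemma 6 to the first case and to each of the at most $K-1$ gaps. ∎

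## C Proofs of the Lower Bounds

Fix $\varepsilon\ne1$. We take $p=2$ until the last step.

### C.1 A Cycle That Lowers the Cost

Let $\mathbb D$ be the group of order six acting on $\mathbb R^2=\mathbb C$, generated by conjugation and rotation through $2\pi/3$. Its invariant polynomials are generated by $s(a)=\|a\|^2$ and $I(a)=\operatorname{Re}a^3$. Define
$$h_a(x)=\operatorname{sm}_{\alpha\in\mathbb D}\langle x,\alpha a\rangle,\qquad \gamma(a,a')=\mathbb Eh_{a'}(a+\xi)-\mathbb Eh_{a'}(\xi).$$
The function $\gamma$ is continuous and vanishes if either argument is zero. It is nonnegative by Jensen's inequality, since $h_{a'}$ is convex and invariant and every orbit has mean zero.

Let $\mathcal C=\mathbb R^2$ if $\varepsilon>0$, and let $\mathcal C$ be the closed sector $0\le\arg a\le\pi/3$ if $\varepsilon=0$. On $\mathcal C$ consider the one-form
$$\omega=\big\langle\nabla_{a'}\gamma(a,a')\big|_{a'=a},\,da\big\rangle.$$

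**Lemma 8.** *The form $\omega$ is smooth and is not closed.*

*Proof.* First let $\varepsilon=0$, and let $x^+$ be the point of the orbit of $x$ in $\mathcal C$. For $a'\in\mathcal C$ we have $h_{a'}(x)=\langle x^+,a'\rangle$. Thus $\omega=\langle\Xi(a)-\Xi(0),da\rangle$, where $\Xi(a)=\mathbb E(a+\xi)^+$ is smooth and invariant. Invariance gives $\Xi(a)=\Xi(0)+s(a)\nu+O(\|a\|^3)$. Taking the Laplacian at zero gives
$$4\nu=\mathbb E[\xi^+(\|\xi\|^2-2)]=\mathbb E\xi^+\ne0.$$
So $d\omega=ds\wedge\langle\nu,da\rangle+O(\|a\|^2)$ does not vanish identically on $\mathcal C$.

Now let $\beta=1/\varepsilon<\infty$. The derivatives of $h$ grow polynomially in $x$, so $\gamma$ is smooth. The term of degree $k\ge1$ in the Taylor series of $a'\mapsto h_{a'}(x)$ is $\beta^{k-1}\kappa_k/k!$. Here $\kappa_k$ is the $k$-th cumulant of $\langle x,\alpha a'\rangle$ for uniform $\alpha$. Hence $\gamma$ has Taylor series
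$$\sum_{2\le l\le k}\beta^{k-1}P_{l,k}(a,a').$$
Each $P_{l,k}$ is independent of $\beta$, invariant in each variable, and homogeneous of degrees $l$ and $k$.

The terms of total degree eight are $P_{2,6}$, $P_{3,5}$ and $P_{4,4}$. The last is a multiple of $s(a)^2s(a')^2$ and contributes nothing to $d\omega$. So the part of $d\omega$ with coefficients of degree six has the form $\beta^5\Omega_6+\beta^4\Omega_5$.

At $\beta=1$, the function $h_{a'}(x)-\|a'\|^2/2$ is the log-density of the uniform mixture of the $N(\alpha a',\mathrm{Id})$, up to a term free of $a'$. By invariance and Gibbs' inequality, its expectation at $x=a+\xi$ is maximal at $a'=a$. Therefore $\omega=d(\|a\|^2/2-\mathbb Eh_a(\xi))$ at $\beta=1$, and $\Omega_6=-\Omega_5$.

It remains to compute $\Omega_5$. The variable $\langle x,\alpha a'\rangle$ has mean zero. Its second, third and fifth moments are
$$\tfrac12s(x)s(a'),\qquad \tfrac14I(x)I(a'),\qquad \tfrac5{16}(sI)(x)\,(sI)(a').$$
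Thus $\kappa_5=-\frac{15}{16}(sI)(x)(sI)(a')$. Since $\mathbb E(sI)(a+\xi)=(s(a)+8)I(a)$, we get $P_{3,5}=-\frac1{16}I(a)(sI)(a')$ and $\Omega_5=-\frac1{16}I\,dI\wedge ds$. The degree-six part of $d\omega$ is therefore
$$\tfrac1{16}\,\beta^4(\beta-1)\,I\,dI\wedge ds,$$
which is nonzero for $\beta\ne1$. ∎

Extend $h$ and $\gamma$ to $(\mathbb R^2)^q$ by summing over the $q$ components. For a finitely supported sequence $(v_k)_{k\in\mathbb Z}$ in $(\mathbb R^2)^q$, put
$$\Gamma(j)=\sum_k\gamma(v_{k+j},v_k)\ge0.$$

**Lemma 9.** *There is a sequence supported on some $\{1,\dots,r\}$ with $\Gamma(1)>\max_{j\ne1}\Gamma(j)$. The vectors $v_1,\dots,v_r$ can be chosen to have trivial stabilizers in $\mathbb D^q$.*

*Proof.* By Lemma 8 there is a piecewise smooth loop in $\mathcal C$, based at zero, with $\oint\omega>0$. If $(v_k)$ is a fine discretization, then $\Gamma(-1)-\Gamma(0)$ approximates this integral and is positive.

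Let $j_0\ne0$ be a maximizer of $\Gamma$ of largest absolute value. Replace $v_k$ by $(v_{j_0k+i})_{0\le i<|j_0|}$, which replaces $\Gamma(j)$ by $\Gamma(j_0j)$. Now $1$ is a maximizer, and only $-1$ can tie with it.

The function $\gamma$ is not symmetric on $\mathcal C\times\mathcal C$, since otherwise $\omega=\frac12d(\gamma(a,a))$. So some two-term sequence has $\Gamma(1)>\Gamma(-1)$. Placing sequences side by side adds their functions $\Gamma$. Many copies of the first sequence, together with one copy of the second, give the strict inequality. A small perturbation makes the stabilizers trivial. ∎

### C.2 The Mixture

Fix the sequence from Lemma 9. For an integer $n$ and $t\ge0$, set
$$V=n\Big(\Gamma(1)-\max_{j\ne1}\Gamma(j)\Big),\qquad D=C_0\sqrt{n+t},\qquad \Delta=C_0\sqrt{t+\log n},\qquad L=\lceil D^2/\Delta^2\rceil\ge2.$$
The constant $C_0$ is chosen below. The ambient space is an orthogonal sum of four kinds of blocks.

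*The path block* has basis $e_0,\dots,e_L$. Define
$$\zeta_0=\sqrt n\,e_0,\quad \zeta_1=D(e_0+e_1),\quad \zeta_j=\Delta(e_{j-1}+e_j)\ \ (2\le j\le L),\quad \zeta_{L+1}=D(e_L+2e_0).$$
Let $z_{-1}=0$ and $z_j=z_{j-1}+\zeta_j$. Then $Z:=\|z_{L+1}\|^2$ lies in $[9D^2,32D^2]$. Put $b=\lceil16Z/V\rceil$ and $\theta_s=s/b$.

*The bridge block* is $\mathbb R^b$. For $0\le s\le b$, let $y_s=2\sqrt{Z/b}\,(\mathbf 1_{\{1,\dots,s\}}-\theta_s\mathbf 1)$. Then $y_0=y_b=0$ and
$$\|y_s-y_{s'}\|^2=4Zu(1-u),\qquad u=|\theta_s-\theta_{s'}|.$$

*The profile blocks* are $b+r+1$ copies of $(\mathbb R^2)^{qn}$. The group $\mathbb I=(\mathbb D^{qn})^r$, of order $M=6^{qrn}$, acts on block $k$ through its factor $k\bmod r$.

*The code block* is $\mathbb R^{\mathbb I}$, whose basis vectors $e_\alpha$ are permuted by left multiplication.

The group acts trivially on the path and bridge blocks. Each layer of means is the orbit of one of the following points.

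| Layer | Path | Bridge | Code | Profile |
|---|---|---|---|---|
| $O_s$, $0\le s\le b$ | $(1-\theta_s)z_{L+1}$ | $y_s$ | $0$ | $n$ copies of $v_k$ in block $s+k$ |
| $O_{b+1}$ | $z_0$ | $0$ | $0$ | $n$ copies of $v_k$ in block $b+1+k$ |
| $S_j$, $1\le j\le L$ | $z_j$ | $0$ | $De_{\mathrm{id}}$ | $0$ |

There are $N=L+b+2$ disjoint layers, each with $M$ distinct means. Successors are defined by the cycle
$$O_0\to O_1\to\dots\to O_{b+1}\to S_1\to\dots\to S_L\to O_0.$$

**Layer scores.** We define four families of functions, each acting on its own blocks.

- The code term is $A(x)=\operatorname{sm}_\alpha(Dx_\alpha)-\mathbb E\operatorname{sm}_\alpha(D\xi_\alpha)$. It is $D$-Lipschitz. Its mean is zero on the $O$-layers and has a common value $Q\in[0,D^2]$ on the $S$-layers.
- The profile term $G_s$ is the sum of $h_{v_k}$ over the $n$ parts of block $s+k$ and over $1\le k\le r$, centered under $\xi$. It is $C_1\sqrt n$-Lipschitz, with $C_1\ge1$ depending only on $\varepsilon$. The mean of $G_{s'}$ is $n\Gamma(s'-s)$ on $O_s$ and zero on the $S$-layers.
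- The bridge term is $\psi_s(x)=\langle x,y_s\rangle-\|y_s\|^2/2$.
- The path terms are $\phi_{-1}=0$, $\phi_0(x)=\langle x,\zeta_0\rangle$ and, for $1\le j\le L+1$,
$$\phi_j(x)=\phi_{j-1}(x)+\big\langle x-\tfrac12(z_{j-2}+z_{j-1}),\zeta_j\big\rangle+Q\mathbf 1_{j=L+1}.$$

Put $F_j=\phi_j+A\mathbf 1_{1\le j\le L}$. For weights $w^0$ constant on layers, the score of a layer is
$$H=\operatorname{sm}_{m\in\text{layer}}\big(w^0_m-\|x-m\|^2/2\big)+\|x\|^2/2.$$
The linear part of $\phi_j$ is $\langle x,z_j\rangle$, and the soft maximum over an $O$-layer splits into a sum over the factors of $\mathbb I$. We may therefore choose $w^0$ so that
$$H(S_j)=F_j,\qquad H(O_{b+1})=F_0+G_{b+1},\qquad H(O_s)=(1-\theta_s)F_{L+1}+\theta_sF_{-1}+\psi_s+G_s.$$

**Constants.** Put $\tau=c_0\min\{\Delta,\sqrt n\}$ and $\iota=C_1\tau\sqrt n\ge\tau^2$. Choose $c_0$ small, then $C_0$ large, then $c_1$ small and $n$ large. All these choices depend only on $\varepsilon$. Assume $t\le e^{c_1n}$. The choice of $c_0$ ensures
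$$\tau\le\frac{\min\{\Delta,\sqrt n\}}{20},\qquad \iota\le\frac{\min\{V,\Delta D\}}{1000},\qquad \varepsilon\tau^2\le\min\Big\{\frac{\Delta^2}5,\frac V{40}\Big\}.\tag{6}$$
We have $b\asymp(n+t)/n$, $b\le17Z/V$ and $N\le(n+t)^2$. The later choices thus ensure
$$\begin{gathered}\tau^2\ge200\log(nN),\qquad D^2\ge64(1+\varepsilon)(\log M+\tau^2),\\ \sqrt nD\ge12n\Gamma(1),\qquad c_0\Delta^2\ge6(t+2).\end{gathered}\tag{7}$$

For a fixed class, call the noise *good* if the following hold:

1. $|\langle\xi,\zeta_j\rangle|\le\tau\|\zeta_j\|$ and $|\langle\xi,y_s-y_{s'}\rangle|\le\tau\|y_s-y_{s'}\|$ for all indices.
2. Every $G_s$ is within $\iota$ of its mean, and $A$ is within $\tau D$ of its mean.
3. Every code coordinate of $\xi$ has absolute value at most $D/4$.

By Gaussian concentration and (7), the noise fails to be good with probability at most $6N^2e^{-\tau^2/2}$.

**Lemma 10.** *For good noise, the successor of the true layer has the largest score, with margin at least $\min\{\Delta^2/5,V/40\}$. If the true layer is $S_i$ with $i<L$, the margin is at least $\Delta^2/5$.*

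*Proof.* **Step 1: the path terms.** Let $\mu_j=\langle\zeta_{j-1},\zeta_j\rangle/4$. Thus $\mu_1=\sqrt nD/4$, $\mu_2=\mu_{L+1}=\Delta D/4$, and $\mu_j=\Delta^2/4$ otherwise. Evaluate the $F_j$ at path coordinate $z_i+\xi$, with $A$ within $\tau D$ of $Q\mathbf 1_{1\le i\le L}$. We claim that, for $1\le j\le L+1$,
$$F_j-F_{j-1}\ge\mu_j\ \text{ if }j\le i+1,\qquad F_j-F_{j-1}\le-\mu_j\ \text{ if }j\ge i+2.\tag{8}$$

All inner products between the $\zeta$'s are nonnegative. So $\langle z_i-\frac12(z_{j-2}+z_{j-1}),\zeta_j\rangle$ is at least $2\mu_j$ in the first case and at most $-2\mu_j$ in the second. By (6), the noise contributes at most $\mu_j$ in absolute value.

The terms involving $Q$ cancel or have the favorable sign, except when $j=L+1$ and $i\le0$. In that case the inner product includes the additional term $-\langle\zeta_1,\zeta_{L+1}\rangle=-2D^2$. Since $Q\le D^2$, we even have
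$$F_{L+1}-F_L\le-\mu_{L+1}-D^2\qquad(i\le0).\tag{9}$$
This proves (8). Also, $F_0\ge F_{-1}$ if $i\ge0$, and $|F_0-F_{-1}|\le\iota$ if $i=-1$.

For a class with bridge coordinate $y_s$, put $u=|\theta_s-\theta_{s'}|$. The inequality $\tau x\le x^2/4+\tau^2$ gives
$$-3Zu(1-u)-\iota\le\psi_{s'}-\psi_s\le-Zu(1-u)+\iota.\tag{10}$$
Layers without a bridge term behave like $s'=0$, as $\psi_0=0$.

**Step 2: the true layer is $O_{b+1}$ or an $S$-layer.** Its path coordinate is $z_i$ with $0\le i\le L$, and its bridge coordinate is zero. By (8), $F_{i+1}$ is the largest of the $F_j$.

- Let $i=0$. The other $S$-layers have score at most $F_1-\mu_2$. By (8) and (9), $F_{-1},F_0,F_{L+1}\le F_1-\mu_1$. So every $O$-layer has score at most $F_1-\mu_1+n\Gamma(1)+2\iota\le F_1-V$.
- Let $1\le i<L$. The other $S$-layers have score at most $F_{i+1}-\Delta^2/4$. Also $F_{-1},F_0,F_{L+1}\le F_{i+1}-\Delta D/4$. So every $O$-layer has score at most $F_{i+1}-\Delta D/4+2\iota\le F_{i+1}-\Delta^2/5$.
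- Let $i=L$. Then $H(O_0)\ge F_{L+1}-\iota$. The $S$-layers, $O_b$ and $O_{b+1}$ have score at most $F_{L+1}-\Delta D/4+\iota$. For $0<s<b$, (10) gives $H(O_s)\le F_{L+1}-Z/(2b)+2\iota$, and $Z/(2b)\ge V/34$.

In each case (6) gives the stated margin.

**Step 3: the true layer is $O_s$ with $s\le b$.** Put $\theta=\theta_s$. Let $F^+_j$ and $F^-_j$ be the values from Step 1 at $i=L+1$ and $i=-1$, with the same noise and the same value of $A$. The actual values are $F_j=(1-\theta)F_j^++\theta F_j^-$. By Step 1, the numbers
$$a^+=F^+_{L+1}-F^+_{-1},\qquad a^-=F^-_{-1}-F^-_{L+1}$$
are nonnegative. Their sum is $Z$.

Write $P(\theta')=(1-\theta')F_{L+1}+\theta'F_{-1}$ and $u=|\theta'-\theta|$. Then
$$P(\theta')-P(\theta)=(\theta'-\theta)\big(\theta a^--(1-\theta)a^+\big)\in[-Zu,\ Zu(1-u)].$$
Step 1 also gives $F_j^+\le F^+_{L+1}$ and $F_j^-\le F^-_{-1}+\iota$ for every $j$. Hence
$$F_j\le(1-\theta)F^+_{L+1}+\theta F^-_{-1}+\iota=P(\theta)+Z\theta(1-\theta)+\iota.$$

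By (10), the path and bridge terms of any layer sum to at most $P(\theta)+\psi_s+2\iota$. For the successor they sum to at least
$$P(\theta)+\psi_s-4Z/b-\iota\ge P(\theta)+\psi_s-V/4-\iota.$$
For $s<b$ this uses $u=1/b$, and for $s=b$ it uses $F_0\ge F_{-1}-\iota$.

The profile term of the successor is at least $n\Gamma(1)-\iota$. That of any other layer is at most $n\Gamma(1)-V+\iota$. This includes the $S$-layers, whose profile term is zero. The margin is therefore at least $3V/4-5\iota\ge V/2$. ∎

### C.3 Proof of Theorem 4 and Corollary 5

Let $J^0$ be the soft label for the weights $w^0$, and put $\eta=e^{-\tau^2/3}$. Write $(S_i,\alpha)$ for the class in $S_i$ with code coordinate $De_\alpha$.

For good noise, Lemma 10 and (6) show that $J^0$ misses the successor layer with conditional probability at most $Ne^{-\tau^2}$.

If the true class is $(S_i,\alpha)$ with $i<L$, then $(S_{i+1},\alpha)$ beats the other classes of its layer by at least $D^2/2$. For $\varepsilon>0$ we have $Me^{-D^2/(2\varepsilon)}\le e^{-\tau^2}$, by (7). So this class carries all but a fraction $e^{-\tau^2}$ of the soft mass of its layer, and its own score is at least $H(S_{i+1})-1$. It therefore beats every other class by at least $\Delta^2/5-1\ge t+1$.

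Consequently, each of the following holds with probability at least $1-\eta$:

- **(a)** Given any class, $J^0$ lies in the successor layer.
- **(b)** Given $(S_i,\alpha)$ with $i<L$, both $J^0$ and the hard label equal $(S_{i+1},\alpha)$, and the score is at least $t+1$.

A mean in an $S$-layer has at most $L$ other means at distance less than $D$, and all of these are at distance at least $\Delta$. So the nearest-mean rule errs on such a class with probability at most $Le^{-\Delta^2/8}+NMe^{-D^2/8}\le\eta$.

**Nearly equal weights.** Consider the stochastic matrix giving the layer of $J^0$ from the layer of $Y$. By symmetry, it does not depend on the class within a layer. Let $\bar\pi$ be a stationary distribution, and spread each $\bar\pi_i$ evenly over its layer to define $\pi$. By stationarity and symmetry, $J^0$ has law $\pi$. Hence $w^0$ solves (1) for this mixture.

By (a), the masses of consecutive layers differ by at most $\eta$. So $|\bar\pi_i-1/N|\le N\eta$, and the ratio of any two class weights tends to one. Uniformly in $t$, as $n\to\infty$,
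$$\mathbb P(T\ne Y,\ g\ge t+1)\ge(1-o(1))\frac{L-1}N,\qquad R^*\le(1+o(1))\frac{b+3}N.\tag{11}$$

**Exactly equal weights.** Suppose that $t\le n/(2C_0^2)$, so that $\tau=c_0\Delta$. Give all classes equal weight, and let $w$ solve (1). By uniqueness and symmetry, $w$ is constant on layers. Define $J$ and $J^0$ with the same Gumbel variables.

We follow the idea of Bansil and Kitagawa (2022). Almost surely, $J\ne J^0$ implies $(w-w^0)_J>(w-w^0)_{J^0}$. For each of the fewer than $N$ nonempty proper superlevel sets $E$ of $w-w^0$, we have $\{J^0\in E\}\subseteq\{J\in E\}$. By (a), the probabilities of these two events differ by at most $\eta$. Thus $\mathbb P(J\ne J^0)\le N\eta$. By symmetry, the same probability given any class is at most $N^2\eta$.

Fix the class $(S_i,\alpha)$ with $i<L$. By (b) and (2), $T=(S_{i+1},\alpha)$ with probability at least $1-4N^2\eta\ge\Phi(\tau/3)$.

For each layer, let $f(x)$ be the margin of $(S_{i+1},\alpha)$ over all its competitors in that layer. There is a unit vector $e$ along which $f$ increases at a constant rate of at least $\Delta$. For $S_j$ with $j\ne i+1$, take $e$ parallel to $z_{i+1}-z_j$. For the remaining layers, take $e=e_\alpha$.

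The Neyman–Pearson lemma gives, for any event $E$ and $u\ge0$,
$$\mathbb P(X-ue\in E)\ge\Phi\big(\Phi^{-1}(\mathbb P(X\in E))-u\big).$$
Take $E=\{f\ge0\}$ and $u=\tau/6$. Then $f(X)\ge\Delta\tau/6\ge t+2$ except with probability $\Phi(-\tau/6)$. A union bound over the layers costs $Ne^{-\tau^2/72}\le1/n$. So (11) also holds with equal weights.

**Choice of $n$.** Given $K$, take the largest $n$ with $M\le\sqrt K$, so that $n\asymp\log K$. If $c$ is small and $t\le K^c$, then $t\le e^{c_1n}$ and $N\le\sqrt K$. The mixture thus belongs to $\mathcal G_K$. By (11), its ratio is at least a constant times
$$\frac Lb\asymp\frac{n+t}{t+\log n}\cdot\frac n{n+t}\asymp\frac{\log K}{t+\log\log K}.$$
For small $c$, the range $t\le c\log K$ lies within the equal-weight case. This proves Theorem 4 for $p=2$.

If instead $t$ is fixed and $n\to\infty$, then $b$ stays bounded and $L\to\infty$. The equal-weight version of (11) then proves Corollary 5 for $p=2$.

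**The case $p<2$.** Fix one of these mixtures, append zero coordinates to its means, and let $d\to\infty$. The Bayes error is unchanged. Let $X'$ denote the original coordinates, and let $W$ be the squared norm of the new ones. Then
$$c_j=\frac{d^{1-p/2}}p\big(W+\|X'-m_j\|^2\big)^{p/2},\qquad W/d\to1\ \text{in probability}.$$
By the mean value theorem, all differences $c_j-c_k$ converge in probability to their values for the quadratic cost.

Normalize the dual weights by $w_1=0$. They remain bounded, since otherwise some $\mathbb E\chi_j$ would tend to zero along a subsequence. Every limit point solves (1) for the quadratic cost, so the weights converge by uniqueness. Hence $(T,g)$ converges in probability to its quadratic counterpart. Since (11) holds with score $t+1$, it holds with score $t$ for all sufficiently large $d$. This completes both proofs. ∎
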